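# A Cube-Root Threshold for Averaging Arbitrary Treatment Effect Estimators with a Sub-Gaussian Oracle Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to match the best average of $K$ arbitrary estimators of a conditional average treatment effect, each fitted on all $n$ observations, under heteroscedastic errors. Loss is $n$ times the integrated squared error. We assume that the square root of the oracle loss has a sub-Gaussian tail above $\sqrt\xi$, that an unbiased pseudo-outcome with bounded conditional second moment is available, and that a working model has chi-squared error $\Lambda\le1$ apart from the treatment effect. In the minimax sense, risk $\{1+o(1)\}\xi$ is attainable if and only if $\xi\gg K+K^{2/3}(n\Lambda)^{1/3}$. Above this threshold, and for $\xi\le\min(n\Lambda,n/2)$, the minimax excess risk has order $K^{1/2}(n\Lambda\xi)^{1/4}$. The lower bound uses non-Gaussian errors and nonsmooth effects.

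**Keywords:** Asymptotic optimality; Heteroscedasticity; Minimax lower bound; Model averaging; Treatment effects

## 1. Introduction

An analyst who estimates a conditional average treatment effect (CATE) usually has several competing fits and one sample with which to combine them. Model averaging theory asks for a rule that performs asymptotically as well as the best combination of the full-sample fits. Li (1987) developed this notion of optimality for model selection. Hansen (2007) extended it to least squares averaging, and Hansen and Racine (2012) allowed heteroscedasticity through the jackknife. Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018) proved sharp oracle inequalities for projection and affine estimators. Peng (2026) showed that convex aggregation of affine estimators has the same minimax rate as that of fixed functions (Tsybakov 2003). Bellec and Zhang (2021) studied selection among Lipschitz estimators under Gaussian noise.

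For treatment effects, Rolling and Yang (2014) introduced cross validation on matched pairs. Rolling, Yang and Velez (2019) and Lan and Syrgkanis (2024) combined general learners, but their benchmarks are trained on part of the sample. Shi, Zhang and Zhong (2023) proved optimality against full-sample fits under heteroscedasticity. They need the oracle risk to grow faster than $Kp^{1/2}n^{1/2}$, where $p$ is the number of covariates. They also point out that their restriction to linear least squares candidates is a disadvantage relative to Rolling, Yang and Velez (2019).

In this paper we remove the restriction on the form of the candidates and determine what this costs. We impose a tail bound on a single scalar, the oracle loss, above a level $\xi$. We also require a working model for the data, whose chi-squared error apart from the CATE is $\Lambda\le 1$, and a pseudo-outcome. When the pseudo-outcome is unbiased, we prove that the level $\xi$ can be attained uniformly if and only if
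$$\frac{K+K^{2/3}(n\Lambda)^{1/3}}{\xi}\longrightarrow0. \tag{1}$$
With an exact working model, the threshold is the classical one, $K$. With errors of unknown form, it is $K^{2/3}n^{1/3}$. We also find the order of the minimax excess risk above the threshold when $\xi\le n\Lambda$. For bounded candidates whose losses concentrate uniformly, (1) gives asymptotically optimal simplex weights for the original fits. Our loss is integrated over the covariate distribution and we do not use matching, so these results do not formally contain those of Shi, Zhang and Zhong (2023).

The procedure replaces validation observations by synthetic ones. Hiding synthetic points in a sample is the sample amplification method of Axelrod et al. (2020, 2024), which Feldman et al. (2026) applied to estimating data-dependent probabilities. The regression step is due to Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2022) and Yang, Kuchibhotla and Tchetgen Tchetgen (2023). The lower bound combines additive secret sharing (Ito, Saito and Nishizeki 1987) with a parity effect of the kind known to defeat leave-one-out estimates (Kearns and Ron 1999). Luo and Barber (2024) proved limits for black-box tests of algorithms. Our lower bound concerns estimation, and it also covers procedures that know the candidates completely.

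Section 2 gives the framework, the procedure and the theorems. Section 3 gives examples and limitations. All proofs are in the Supplement.

## 2. Methodology

### 2.1 Model Framework

The sample $S=(Z_1,\dots,Z_n)$ consists of independent draws $Z_i=(u_i,T_i,Y_i)$ from $P$, with $T_i\in\{0,1\}$ and
$$Y_i=f_c(u_i)+T_i\Delta(u_i)+e_i,\qquad E(e_i\mid u_i,T_i)=0,\qquad|\Delta|\le1.$$
The law of $e_i$ may depend on both $u_i$ and $T_i$. Under unconfounded assignment, $\Delta$ is the CATE. Let $\|\cdot\|$ be the $L^2$ norm under the law of $u$, and define $L(g)=n\|g-\Delta\|^2$.

A candidate $A_k$ is any measurable rule that maps $n$ observations to a square integrable function. For $w$ in the simplex $\mathcal W\subset\mathbb R^K$, put
$$L_S(w)=L\Big(\sum_{k=1}^K w_kA_k(S)\Big),\qquad L^*(S)=\min_{w\in\mathcal W}L_S(w).$$
The oracle thus uses all $n$ observations, and its weights may depend on the sample. Let $S_0$ denote the first $\lfloor n/2\rfloor$ observations.

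**Condition 1 (Oracle tail).** For all $t\ge0$,
$$\Pr\{\sqrt{L^*(S)}>\sqrt\xi+t\sqrt v\}\le e^{-t^2}.$$

**Condition 2 (Working model).** From $S_0$ we can construct laws $Q_g$ for one observation, indexed by functions $g$ with $|g|\le1$, such that
$$\chi^2(Q_g\|P)\le\hat\Lambda+\kappa\|g-\Delta\|^2\quad\text{for all }g.$$
Here $\hat\Lambda\ge0$ depends only on $S_0$ and $P$, and $E\hat\Lambda\le\Lambda$.

**Condition 3 (Pseudo-outcome).** There is a transformation $\tilde Y=\varphi(Z;S_0)$ such that, for a fresh observation $Z$,
$$E(\tilde Y\mid u,S_0)=\Delta(u)+b(u),\qquad E(\tilde Y^2\mid u,S_0)\le\sigma^2.$$
We write $\beta=nE\|b\|^2$.

The numbers $v,\kappa,\sigma$ are fixed, and $C$ denotes constants that depend only on them. The quantities $K,\xi,\Lambda,\beta$ may vary with $n$.

Condition 1 concerns sample size $n$ only and requires no stability of the fitted functions. As one sufficient condition, suppose that changing one observation changes the scalar $\sqrt{L^*}$ by $O(n^{-1/2})$. Then McDiarmid's inequality gives Condition 1 with $\sqrt\xi=E\sqrt{L^*}$, so $\xi$ is at most the oracle risk.

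### 2.2 Weights Choice Criterion

Suppose that $\tilde S$ is a data set of size $n$ in which the observations indexed by $V$, and possibly others, have been replaced by synthetic ones. Let $a(u)\in\mathbb R^K$ collect the predictions of the candidates fitted on $\tilde S$. The original observations in $V$ give the criterion
$$\hat w\in\arg\min_{w\in\mathcal W}\sum_{i\in V}\{\tilde Y_i-w'a(u_i)\}^2. \tag{2}$$
To allow unbounded candidates, we also use the Forster–Warmuth form of least squares:
$$\hat f(u)=\{1-a(u)'\Sigma_u^+a(u)\}\,a(u)'\Sigma_u^+\sum_{i\in V}a(u_i)\tilde Y_i, \tag{3}$$
where $\Sigma_u=a(u)a(u)'+\sum_{i\in V}a(u_i)a(u_i)'$ and $+$ denotes the pseudoinverse. Write $\mathrm{FW}(\tilde S,V)$ for $\hat f$ truncated to $[-1,1]$.

Let $M=\lfloor n/\{16\max(1,v\kappa)\}\rfloor$ and $J=\lceil\log_2n\rceil$. Split the last $2M$ indices into blocks $\mathcal B_1$ and $\mathcal B_2$ of size $M$. Choose disjoint sets $V_1,\dots,V_J\subset\mathcal B_1$ with $|V_j|=\lfloor2^{-j}M\rfloor$. Fix $\tau\in(0,1]$.

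**Step 1.** Set $g_{J+1}=0$. For $j=J,\dots,1$, form $\tilde S_j$ from $S$ by replacing both blocks with independent draws from $Q_{g_{j+1}}$, and set $g_j=\mathrm{FW}(\tilde S_j,V_j)$.

**Step 2.** Choose $V\subset\mathcal B_2$ uniformly at random with $|V|=\lfloor\tau M\rfloor$. Form $\tilde S$ from $S$ by replacing only the observations in $V$ with independent draws from $Q_{g_1}$. Output $\hat\Delta=\mathrm{FW}(\tilde S,V)$ and the weights $\hat w$ in (2).

Step 1 calibrates the treatment effect in the working model, and Step 2 performs the validation. Each candidate is fitted $J+1$ times, always on $n$ observations.

### 2.3 Asymptotic Properties

Put $D=n\Lambda+\xi+K+\beta$.

**Theorem 1 (Oracle inequality).** *Suppose that Conditions 1–3 hold and $n\ge32\max(1,v\kappa)$. For every $\tau\in(0,1]$,*
$$\sqrt{EL(\hat\Delta)}\le\Big\{\big(\sqrt\xi+C+C\tau\sqrt D\big)^2+\frac{CK}{\tau}\Big\}^{1/2}+2\sqrt\beta. \tag{4}$$
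*In particular, $\tau=(K/D)^{1/3}$ gives*
$$\sqrt{EL(\hat\Delta)}\le\sqrt\xi+CK^{1/3}D^{1/6}+2\sqrt\beta. \tag{5}$$

Hence $EL(\hat\Delta)\le\{1+o(1)\}\xi$ whenever (1) holds and $\beta=o(\xi)$.

We next show that no procedure can weaken (1), even in a randomized experiment with known baseline and covariate distribution. Let $Q_g^0$ be the law under which $u$ is uniform on $[0,1]$, $T$ is an independent fair coin, and $Y\mid u,T\sim N(Tg(u),1)$. Let $\mathcal P(\Lambda)$ consist of the laws with this distribution of $(u,T)$, with $f_c=0$ and $|\Delta|\le1$, with conditional error variances in $[1/2,2]$, and with
$$\chi^2(Q^0_g\|P)\le\Lambda+7\|g-\Delta\|^2\quad\text{whenever }|g|\le1.$$
Conditions 2 and 3 hold on this class, with $\tilde Y=2TY$ and $\beta=0$. Define
$$\mathcal R_n=\sup_{A_1,\dots,A_K}\ \inf_{\check\Delta}\ \sup_P\ E_PL(\check\Delta).$$
The inner supremum runs over those $P\in\mathcal P(\Lambda)$ for which Condition 1 holds with level $\xi$ and $v=1$. The estimator $\check\Delta$ may be randomized, and it may depend on the candidates, $\xi$ and $\Lambda$ in any way.

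**Theorem 2 (Lower bound).** *There is a universal $c>0$ such that, for $2\le K\le n$, $1\le\xi\le n/2$ and $0\le\Lambda\le1$,*
$$\mathcal R_n\ge\xi+c\Big[K+\min\big\{\xi,\ K^{1/2}(n\Lambda)^{1/4}\min(\xi,n\Lambda)^{1/4}\big\}\Big].$$

**Corollary 1 (Exact rate and threshold).** *Let $n\ge224$, and let $K,\xi,\Lambda$ be as in Theorem 2.*

*(a) If $K^{2/3}(n\Lambda)^{1/3}\le\xi\le n\Lambda$, then, up to universal constants,*
$$\mathcal R_n-\xi\asymp K^{1/2}(n\Lambda\xi)^{1/4}.$$

*(b) Along any sequence of such parameters, $\mathcal R_n/\xi\to1$ if and only if (1) holds.*

Neither statement has a logarithmic gap. For $\Lambda=1$ and $K\ll n$, the threshold on the integrated squared error scale is $(K/n)^{2/3}$. For candidates that do not depend on the data it is $K/n$.

The customary form of asymptotic optimality concerns weights applied to the original fits. Its proofs usually pass through $\sup_w|L_S(w)/R(w)-1|\to_p0$ for a deterministic risk $R$. We use the following exponential version of this property.

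**Condition 4 (Uniform concentration).** There are a deterministic function $R$ on $\mathcal W$ and numbers $\epsilon_n\to0$ such that
$$X(S)=\sup_{w\in\mathcal W}\Big\{\big|\sqrt{L_S(w)}-\sqrt{R(w)}\big|-\epsilon_n\sqrt{R(w)}\Big\}$$
satisfies $\Pr\{X(S)>t\sqrt v\}\le e^{-t^2}$ for all $t\ge0$. Under this condition we put $\xi=\inf_wR(w)$.

**Theorem 3 (Asymptotic optimality of the weights).**

*(a) Suppose that $|A_k|\le1$ for all $k$, that Conditions 2–4 and (1) hold, and that $\beta=o(\xi)$. With $\tau=(K/D)^{1/3}$,*
$$\frac{L_S(\hat w)}{\inf_{w\in\mathcal W}L_S(w)}\overset{p}{\longrightarrow}1. \tag{6}$$

*(b) Let $K=2$ and $1\le\xi=O(n^{1/3})$. There are candidates bounded by one with the following property. For every rule that chooses weights in $\mathcal W$, (6) fails along some sequence of laws in $\mathcal P(1)$ that satisfy Condition 4 with $v=1$ and this $\xi$.*

## 3. Examples

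**Example 1 (Errors of unknown form).** Consider an experiment with a known propensity $\pi$ bounded away from zero and one, and with $E(Y^2\mid u,T)$ bounded. Then $\tilde Y=TY/\pi(u)-(1-T)Y/\{1-\pi(u)\}$ has $\beta=0$.

Suppose that the density of $(u,Y)$ in the control arm is bounded below on one known box. Let every $Q_g$ be uniform on that box, with $T=0$. Then $\kappa=0$, $\Lambda=O(1)$, and Step 1 can be skipped. Under Condition 1 with $K,\xi\le n$, the choice $\tau=(K/n)^{1/3}$ gives
$$\big(E\|\hat\Delta-\Delta\|^2\big)^{1/2}\le(\xi/n)^{1/2}+O\{(K/n)^{1/3}\}.$$
This needs no smoothness, no variance model and no knowledge of $\xi$.

**Example 2 (Known Gaussian errors).** Suppose that the law of $(u,T)$ and a bounded baseline $f_c$ are known, and that overlap holds. Let the errors be Gaussian, with known variance functions bounded away from zero and infinity. Take $Q_g$ to be the true model with $g$ in place of $\Delta$. Then $\Lambda=\beta=0$. Under Condition 1, $K/\xi\to0$ suffices for arbitrary candidates.

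**Example 3 (Observational studies).** Assume overlap, bounded $E(Y^2\mid u,T)$ and the density bound of Example 1. Use the doubly robust pseudo-outcome, with bounded regression estimates and a trimmed propensity estimate fitted on $S_0$. With $f_t=f_c+\Delta$, its bias satisfies
$$|b|\lesssim|\hat\pi-\pi|\big(|\hat f_t-f_t|+|\hat f_c-f_c|\big).$$
Under Condition 1 and (1), the level $\xi$ is attained when $n$ times the mean square of this product is $o(\xi)$.

The results have three limitations. First, the least favourable laws have sub-Gaussian but non-Gaussian errors and nonsmooth effects. We do not claim that the cube root is necessary in Gaussian or smooth submodels. Second, the candidates in Theorem 2 are bounded by $K$ and not by one. Third, the tuning that attains Corollary 1(a) uses $\xi$ and $\Lambda$.

Condition 1 cannot simply be replaced by the mean bound $EL^*\le\xi$. The remark at the end of Section S.3 shows that optimality would then fail at $\xi\asymp n^{1/2}$, with $K=2$ and $\Lambda=1$.

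## Supplement: Proofs

### S.1 Three lemmas

These lemmas are standard or taken from the work credited in Section 1. We include their proofs for completeness.

**Lemma 1.** *Suppose that $P^n(X>t\sqrt v)\le e^{-t^2}$ for all $t\ge0$. If the law of $\tilde S$ has Kullback–Leibler divergence at most $I$ from $P^n$, then $EX_+^2(\tilde S)\le2v(I+1)$.*

*Proof.* Under $P^n$, the variable $U=X_+^2/v$ satisfies $\Pr(U>s)\le e^{-s}$, so $Ee^{U/2}\le2$. The Donsker–Varadhan inequality gives $EU(\tilde S)/2\le I+\log2$. ∎

Under Condition 1, Minkowski's inequality then yields
$$\sqrt{EL^*(\tilde S)}\le\sqrt\xi+\sqrt{2v}+\sqrt{2vI}. \tag{7}$$

**Lemma 2.** *In a sample from $P^M$, replace a uniformly random subset of size $m$ by independent draws from $Q$. The resulting law has Kullback–Leibler divergence at most $m^2\chi^2(Q\|P)/M$ from $P^M$.*

*Proof.* Write $x=\chi^2(Q\|P)$, and let $V,V'$ be independent copies of the subset. The second moment of the likelihood ratio is
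$$E(1+x)^{|V\cap V'|}\le\sum_{j=0}^m\binom mj\Big(\frac{xm}{M}\Big)^j\le e^{xm^2/M}.$$
The divergence is at most the logarithm of this second moment. ∎

**Lemma 3.** *Suppose that, given $(\tilde S,S_0,V)$, the $m$ original observations in $V$ are independent with law $P$. Under Condition 3,*
$$\sqrt{EL\{\mathrm{FW}(\tilde S,V)\}}\le\Big\{EL^*(\tilde S)+\frac{2\sigma^2Kn}{m+1}\Big\}^{1/2}+2\sqrt\beta.$$

*Proof.* Condition on $(\tilde S,S_0,V)$ and add a fresh observation. Regress the $m+1$ pseudo-outcomes on the features $a(u_i)$. Let $h_i$ be the leverages and $r_i$ the residuals.

Applied to the other $m$ points, (3) predicts $(1-h_i)\{(1-h_i)\tilde Y_i-r_i\}$ at point $i$. Its error is $p_i\tilde Y_i+(1-h_i)r_i$, where $p_i=1-(1-h_i)^2$. By the Cauchy–Schwarz inequality, the squared error is at most
$$p_i\tilde Y_i^2+r_i^2\le2h_i\tilde Y_i^2+r_i^2.$$
The leverages depend only on the covariates and sum to at most $K$. Also, $\sum_ir_i^2$ is at most the residual sum of squares of any fixed $w$. Average over $i$, use exchangeability, and subtract the mean conditional variance of $\tilde Y$. Conditionally, this gives
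$$E\|\hat f-\Delta-b\|^2\le\min_{w\in\mathcal W}\|w'a-\Delta-b\|^2+\frac{2\sigma^2K}{m+1}.$$
Take expectations and apply Minkowski's inequality on both sides to remove $b$. Truncation can only reduce the distance to $\Delta$. ∎

### S.2 Proof of Theorem 1

Put $x_j=\sqrt{EL(g_j)}$. Given the retained observations and $g_{j+1}$, the replaced part of $\tilde S_j$ has law $Q_{g_{j+1}}^{2M}$. By the chain rule, data processing and Condition 2, the law of $\tilde S_j$ has divergence at most $2M(\Lambda+\kappa x_{j+1}^2/n)$ from $P^n$.

The construction of $\tilde S_j$ does not use the original observations in $V_j$, so Lemma 3 applies. Moreover, $4v\kappa M/n\le1/4$, $|V_j|+1\ge2^{-j}M$ and $n/M\le C$. Lemma 3 and (7) therefore give
$$x_j\le\tfrac12x_{j+1}+\sqrt\xi+C\big(1+\sqrt{n\Lambda}+2^{j/2}\sqrt K\big)+2\sqrt\beta.$$
We have $x_{J+1}\le\sqrt n\le2^J$ and $\sum_j2^{-j/2}<\infty$. Iterating gives $x_1\le C\sqrt D$.

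The original observations in $\mathcal B_2$ are independent of $g_1$ and of all other observations jointly. Apply Lemma 2 conditionally on the latter. The law of $\tilde S$ then has divergence at most
$$\tau^2M(\Lambda+\kappa x_1^2/n)\le C\tau^2D \tag{8}$$
from $P^n$. The original observations in $V$ have not been used, and $|V|+1\ge\tau M$. Thus (7) and Lemma 3 prove (4). Substituting $\tau=(K/D)^{1/3}$ proves (5). ∎

### S.3 A least favourable family

We use one elementary fact. Let $\theta=\pm a$ with equal probabilities, observe $N$ independent $N(\theta,s^2)$ variables, and put $\lambda=Na^2/s^2$. Up to sign, the posterior mean of $\operatorname{sgn}\theta$ has the law of $\tanh(\lambda+\sqrt\lambda\,W)$, with $W$ standard normal. Hence
$$E\operatorname{Var}(\operatorname{sgn}\theta\mid\text{data})\ge1-\min(1,\lambda+\lambda^2)\ge1-2\lambda. \tag{9}$$

**Lemma 4.** *In the setting of Theorem 2, put $n_1=n\Lambda/12$. Suppose that positive integers $H,d$ satisfy*
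$$2H\le K,\qquad Hd\le\xi,\qquad64Hd^2\le n_1,\qquad H^2d^4\le\xi n_1. \tag{10}$$
*Then $\mathcal R_n\ge\xi+cHd$.*

In the construction, the candidates recover the CATE accurately up to $H$ signs. Their errors at observed points are correlated with the outcomes in a way that conceals these signs.

*Proof.* Define
$$\nu=n_1/H,\qquad a^2=10^{-5}d/\nu,\qquad N_0=\Big\lceil\nu-\frac{\nu}{2d}\Big\rceil,\qquad s^2=\frac1{100}\binom{N_0}{d}.$$
Note that $\nu\ge64d^2$ and $a\le1$. Let $G$ have law $\frac12N(a,1)+\frac12N(-a,1)$, and put
$$\gamma=E\tanh^2(aG),\qquad\Gamma=H\nu\gamma.$$
We have $a\tanh|x|\le\tanh|ax|\le a|x|$, $\Pr(|G|\ge1)>0.31$ and $\tanh^21>0.58$. Consequently,
$$a^2/6\le\gamma\le2a^2,\qquad 10^{-5}Hd/6\le\Gamma\le2\cdot10^{-5}Hd. \tag{11}$$
Choose $\mu\in[0,1]$ with $n\mu^2/2=\xi-0.6\Gamma$.

*Step 1: The prior.* Take disjoint intervals $I_1,\dots,I_H\subset[0,1/2)$, each of length $\Lambda/(3H)$, and let $I_0=[1/2,1]$. Divide each of these $H+1$ intervals into $q$ equal cells. All limits in this proof are as $q\to\infty$, with everything else fixed.

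Draw the following variables independently:

- a fair sign $\varsigma_x$ for each cell $x$ of $I_0$;
- $\theta_k=\pm a$ with equal probabilities, for $k=1,\dots,H$;
- a copy $G_x$ of $G$ for each cell $x$ of $I_1,\dots,I_H$;
- $z_{\mathcal C}\sim N(0,s^2)$ for each set $\mathcal C$ of $d+1$ cells in a common $I_k$, $k\ge1$.

Consider a set $B$ of $d$ cells in some $I_k$ with $k\ge1$, another cell $x$ of $I_k$, and signs $y_B\in\{\pm1\}^B$. Define
$$h(B,x,y_B)=G_x+z_{B\cup\{x\}}\prod_{x'\in B}y_{x'}. \tag{12}$$
Let $\Phi$ be the standard normal distribution function. Split $\Phi\{h(B,x,y_B)\}$ into $d$ shares in $[0,1)$, uniform subject to having this sum modulo one. Give one share to each pair $(x',y_{x'})$ with $x'\in B$. Do this independently for every triple $(B,x,y_B)$. All $d$ shares together determine $h$. Any smaller collection consists of independent uniforms that are independent of everything else.

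Encode the finitely many shares held by $(x,y)$ as a number $\psi(x,y)$ in a fixed Lebesgue-null Cantor set in $[0,1/2]$, using a fixed Borel injection. Let $\omega$ denote all the variables drawn so far.

*Step 2: The law $P_\omega$.* The pair $(u,T)$ has the law prescribed for $\mathcal P(\Lambda)$. The outcome is $N(0,1)$, with two exceptions.

- For a treated unit in cell $x$ of $I_0$, it is $N(\mu\varsigma_x,1)$.
- For a treated unit in cell $x$ of $I_k$, $k\ge1$, it is $N(0,1)$ with probability $1/2$. Otherwise, draw a sign $y$ with mean $\tanh(\theta_kG_x)$ and an independent fair sign $\varrho$, and set $Y=y+\varrho\psi(x,y)$.

Call observations of the last kind *coded*. They can be recognized almost surely, because they lie in a fixed null set. Each one reveals $y=\operatorname{sgn}Y$ and $\psi(x,y)=|Y-y|$. The number $N_k$ of coded observations in $I_k$ is binomial with mean $\nu$.

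The CATE is $\mu\varsigma_x$ on $I_0$, is $\frac12\tanh(\theta_kG_x)$ on $I_k$, and is zero elsewhere. All conditional variances lie in $[3/4,9/8]$.

For treated units in $I_k$, $k\ge1$, the outcome law is at least $\frac12N(0,1)$. The conditional chi-squared divergence of $Q_g^0$ from $P_\omega$ is therefore at most $2e-1<5$. For other treated units it is $e^{(g-\Delta)^2}-1\le14(g-\Delta)^2$, and for controls it is zero. Integrating shows that $P_\omega\in\mathcal P(\Lambda)$.

*Step 3: The candidates.* Suppose that no two observations share a cell and that $N_k\ge N_0$. Take the first $N_0$ coded observations in $I_k$. For each unsampled cell $x$ of $I_k$, decode (12) for all subsets $B$ of size $d$ of their cells, at the observed signs. Let $\hat G_x$ be the average of these values. On these unsampled cells define
$$A_{k,\pm}=\pm\frac H2\tanh(a\hat G_x).$$
Set $A_{k,\pm}=0$ elsewhere and in all other cases, including inputs that cannot be decoded. Any remaining candidates are zero. Let $w^*$ put weight $1/H$ on each $A_{k,\operatorname{sgn}\theta_k}$.

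The sampled cells are distinct with probability tending to one. Condition on these cells, on which observations are coded, and on their signs. For unsampled $x$ in an interval with $N_k\ge N_0$, the pairs $(G_x,\hat G_x)$ are then independent and identically distributed under the prior, with $\hat G_x-G_x\sim N(0,1/100)$.

By the law of large numbers, the contribution of such an interval to $L_S(w^*)$ converges to at most $\nu a^2/100\le0.06\nu\gamma$. An interval with $N_k<N_0$ contributes $\nu\gamma$ in the limit. Let $H_0$ count the intervals of the second kind. With joint probability tending to one,
$$L^*(S)\le L_S(w^*)\le\frac{n\mu^2}{2}+\Gamma\Big(0.1+\frac{H_0}H\Big)=\xi+\Gamma\Big(\frac{H_0}H-\frac12\Big). \tag{13}$$

*Step 4: Condition 1.* Let $\Omega_q$ be the set of $\omega$ for which (13) fails with $P_\omega^n$-probability at most $e^{-4n}/2$. By Markov's inequality, its prior probability tends to one.

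If $H_0>H/2$, then some $j=\lceil H/2\rceil$ intervals together contain fewer than $j\nu\{1-1/(2d)\}$ coded observations. This total is binomial with mean $j\nu$. Chernoff's bound and $\nu\ge64d^2$ give
$$\Pr(H_0>H/2)\le2^He^{-n_1/(16d^2)}\le\tfrac12e^{-n_1/(32d^2)}.$$

Put $t_0=\Gamma/(4\sqrt\xi)$. By (10) and (11), $t_0^2\le n_1/(32d^2)$. On the event (13), we have $\sqrt{L^*}\le\sqrt\xi+t_0$, and we have $L^*\le\xi$ unless $H_0>H/2$. For $\omega\in\Omega_q$ and $0\le t\le2\sqrt n$, it follows that
$$P_\omega^n(\sqrt{L^*}>\sqrt\xi+t)\le\tfrac12e^{-t_0^2}1\{t<t_0\}+\tfrac12e^{-4n}\le e^{-t^2}.$$
For larger $t$ the probability is zero, since $L_S(w^*)\le4n$. Thus Condition 1 holds on $\Omega_q$ with $v=1$.

*Step 5: The information in the sample.* Condition on all $(u_i,T_i)$ and on which observations are coded, and assume that the sampled cells are distinct. Let $\mathcal I$ be the set of cells with a coded observation, and let $y_x$ be the corresponding signs. For $x\in\mathcal I$ and $\mathcal C\subset\mathcal I$ in interval $I_k$, define
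$$G_x^0=G_x-\theta_ky_x,\qquad\zeta_{\mathcal C}=\theta_k+z_{\mathcal C}\prod_{x'\in\mathcal C}y_{x'}.$$

Given $\theta_k$, the joint density of $(y_x,G_x)$ is $\frac12\Phi'(G_x-\theta_ky_x)$. Hence the $y_x$ are fair signs and the $G_x^0$ are standard normal, all independent, whatever the value of $\theta$. By the symmetry of $z_{\mathcal C}$, the $\zeta_{\mathcal C}$ are independent $N(\theta_k,s^2)$ variables, and they are independent of the $y_x$ and $G_x^0$.

Give the statistician the following information:

- the uncoded outcomes, and $\varsigma_x$ for the sampled cells of $I_0$;
- all $y_x$ and $G_x^0$ for $x\in\mathcal I$;
- all $G_x$ for $x\notin\mathcal I$, and all $z_{\mathcal C}$ for $\mathcal C\not\subset\mathcal I$;
- all $\zeta_{\mathcal C}$ for $\mathcal C\subset\mathcal I$.

The sample contains all shares of (12) only when $B\subset\mathcal I$ and $y_B$ is the observed sign vector. If $x\notin\mathcal I$, the value is then determined by the listed variables. If $x\in\mathcal I$, the same is true, because
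$$h(B,x,y_B)=G_x^0+y_x\zeta_{B\cup\{x\}}.$$
The sample can therefore be simulated from the listed variables and independent randomness. Among these variables, only the $\zeta_{\mathcal C}$ have a law that depends on $\theta$.

*Step 6: The Bayes risk.* By Chebyshev's inequality, with probability at least $15/16$,
$$N_k\le\nu+4\sqrt\nu\le\nu+\frac{\nu}{2d}.$$
On this event, $N_k-N_0\le\nu/d$. Since $N_0-d\ge\nu/3$, the signal-to-noise ratio for $\theta_k$ satisfies
$$\lambda_k=\binom{N_k}{d+1}\frac{a^2}{s^2}\le100a^2\,\frac{2\nu}{d}\Big(1+\frac3d\Big)^d\le200e^3\cdot10^{-5}<0.041.$$
By (9), the expected posterior variance of $\operatorname{sgn}\theta_k$ is at least $0.86-o(1)$.

On an unsampled cell of $I_k$, the posterior variance of $\Delta$ equals $\frac14\tanh^2(aG_x)$ times that of $\operatorname{sgn}\theta_k$, and the two factors are independent. On an unsampled cell of $I_0$, it equals $\mu^2$. The sampled cells have vanishing total length. Hence the Bayes risk is at least
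$$n\mu^2/2+0.86\Gamma-o(1)=\xi+0.26\Gamma-o(1).$$

We may truncate estimators to $[-1,1]$, so that their loss is at most $4n$. Restricting the prior to $\Omega_q$ then changes the Bayes risk by $o(1)$. Fixing a large $q$ and using (11) completes the proof. ∎

**Remark.** The last inequality in (10) was used only to verify Condition 1. Without it, we still have $EH_0/H\le e^{-8}$. The failure probability in the definition of $\Omega_q$ can be made arbitrarily small, so (13) gives $EL_S(w^*)\le\xi$. Taking $H=1$, $\Lambda=1$ and $d\asymp\xi\asymp n^{1/2}$ proves the last claim of Section 3.

### S.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $H=\lfloor K/2\rfloor$. We first derive the classical bound of order $K$.

Use standard normal errors throughout, so that the law belongs to $\mathcal P(0)$. On $I_0$, use independent signs on $q$ cells as above, now with $n\mu^2/2=\xi$. Divide $[0,1/2)$ into $H$ equal intervals. Let $\Delta$ take independent values $\pm a$ on them, where now $a^2=H/(4n)$. Take the candidates to be $\pm Ha$ times the indicators of these intervals, with an additional zero candidate if $K$ is odd. Then $L^*\le\xi$ always.

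Each interval contains $n/(4H)$ treated observations on average, so $E\lambda=1/16$ in (9). The Bayes risk is at least $\xi+7H/64-o(1)$. Hence $\mathcal R_n\ge\xi+cK$.

Next put $F=\min\{n_1/64,(\xi n_1)^{1/2}\}$. It remains to prove that
$$\mathcal R_n-\xi\ge c\min\{\xi,\sqrt{KF}\}.$$
If $\min(F,\xi)\le K$, this follows from the first bound. Otherwise, take
$$d=\big\lfloor\min\{\sqrt{F/H},\ \xi/H\}\big\rfloor\ge1.$$
Then (10) holds and $Hd\ge\frac12\min\{\sqrt{HF},\xi\}$. Lemma 4 completes the proof. ∎

*Proof of Corollary 1.* In (a), the assumptions imply $K\le\xi\le n\Lambda$, so $D\le3n\Lambda$. With $\beta=0$, (4) gives
$$\mathcal R_n-\xi\le C\big\{\sqrt\xi+\tau\sqrt{n\Lambda\xi}+\tau^2n\Lambda+K/\tau\big\}.$$
Take $\tau=K^{1/2}(n\Lambda\xi)^{-1/4}\le1$. Since $K^2n\Lambda\le\xi^3$ and $\xi\le n\Lambda$, every term in braces is at most $K^{1/2}(n\Lambda\xi)^{1/4}$. This quantity is itself at most $\xi$, so Theorem 2 gives the matching lower bound.

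In (b), sufficiency follows from (5) and $\mathcal R_n\ge\xi$. Suppose that (1) fails. Along a subsequence, either $\xi=O(K)$ or $\xi^3=O(K^2n\Lambda)$. In the second case, $n\Lambda<\xi$ again implies $\xi=O(K)$, while $n\Lambda\ge\xi$ makes the minimum in Theorem 2 of order $\xi$. In all cases, $\mathcal R_n/\xi$ stays bounded away from one along the subsequence. ∎

### S.5 Proof of Theorem 3

*Part (a).* Condition 4 implies Condition 1 at level $(1+\epsilon_n)^2\xi$, so (8) holds. By (1), both $\tau^2D$ and $K/\tau$ are $o(\xi)$. Lemma 1 shows that $X_+(S)$ and $X_+(\tilde S)$ are $o_p(\sqrt\xi)$. Therefore
$$\sup_w|L_S(w)/R(w)-1|\to_p0,\qquad\sup_w|L_{\tilde S}(w)/R(w)-1|\to_p0. \tag{14}$$

Condition on $(\tilde S,S_0,V)$ and put $m=|V|$. Let $w^\circ$ minimize $\|w'a-\Delta-b\|^2$ over $\mathcal W$, and let $\mathcal E(w)$ be the excess over this minimum. Put $\phi_w=(w-w^\circ)'a$. Convexity gives $\|\phi_w\|^2\le\mathcal E(w)$.

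The functions $\phi_w$ are bounded by two and lie in a space of dimension at most $K$. Let $P_m$ be the empirical law on $V$. Symmetrization, contraction for the quadratic term, and expansion in an orthonormal basis give
$$E\sup_{\|\phi_w\|\le\delta}\Big|(P_m-P)\big\{\phi_w^2-2(\tilde Y-w^{\circ\prime}a)\phi_w\big\}\Big|\le C\delta\sqrt{K/m}.$$

If $\mathcal E(\hat w)>\delta^2$, then some point on the segment from $w^\circ$ to $\hat w$ has excess $\delta^2$ and nonpositive empirical excess. By Markov's inequality, this has probability at most $C\sqrt{K/m}/\delta$. Hence $n\mathcal E(\hat w)=O_p(K/\tau)$, and
$$\sqrt{L_{\tilde S}(\hat w)}\le\sqrt{L^*(\tilde S)}+2\sqrt n\|b\|+O_p(\sqrt{K/\tau})=\{1+o_p(1)\}\sqrt\xi.$$
Together with (14), this proves (6).

*Part (b).* For large $n$, use the construction of Lemma 4 with
$$H=1,\qquad\Lambda=1,\qquad d=\big\lfloor\min\{\xi,(\nu/64)^{1/3}\}\big\rfloor.$$
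Then $\Gamma\asymp\xi$. The amplitude $\mu$ is chosen below.

On $\{N_1\ge N_0\}$, the coefficients of the quadratic function $L_S$ converge as $q\to\infty$. Thus $L_S$ converges uniformly in probability to $R(w)=n\mu^2/2+R_1(w)$, which is deterministic given $\theta_1$. Step 3 and the triangle inequality give
$$\min R_1\le0.06\Gamma,\qquad\max R_1\le6\Gamma.$$
The minimum does not depend on the sign of $\theta_1$. Choose $\mu$ so that $\min R=\xi$.

On $\{N_1<N_0\}$, both candidates vanish and $L_S(w)\to n\mu^2/2+\Gamma$. This event has probability at most
$$e^{-\nu/(8d^2)}\le e^{-8d}\le\tfrac12e^{-7\Gamma}.$$
Take $\epsilon_n=1/n$. Outside an event whose joint probability vanishes as $q\to\infty$, we have $X\le0$ when $N_1\ge N_0$, and $X\le\sqrt{7\Gamma}$ otherwise. Also, $X\le2\sqrt n$ always. The argument of Step 4 gives Condition 4, with $v=1$, on a set of $\omega$ whose prior probability tends to one.

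By Step 3, the correctly signed candidate has a nonnegative limiting inner product with $\Delta$. Hence $R_1(w)\ge\Gamma$ whenever $w$ gives weight at least $1/2$ to the wrong sign. The Bayes error probability for a sign is at least one quarter of its expected posterior variance. By Step 6, every weight rule therefore makes this mistake with probability at least $0.2$ for large $q$.

Remove the event $\{N_1<N_0\}$, whose probability is at most $e^{-8}$, and fix a large $q$. For every rule, there is then an $\omega$ satisfying Condition 4 under which the ratio in (6) exceeds $1+\Gamma/(2\xi)$ with probability at least $0.1$. Since $\Gamma\asymp\xi$, (6) fails. ∎
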